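# The Price of Decentralization in Online Influence Maximization

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how to find the most influential of $n$ nodes in an unknown independent cascade network when each node sees only its own activation and the decision-maker can only ask which node holds the largest value. For symmetric networks, Bayiz and Topcu proved regret $O(n^2T^{2/3})$ over horizon $T$. With the same local information, we obtain regret $O(n^{3/2}\sqrt{T\ln n})$ from $O(n^2\log^2T)$ queries, and we do not need symmetry. On symmetric networks whose nodes hear the answers, $Q\le T$ queries give regret $O(nT\sqrt{\ln n/Q})$. We prove lower bounds that match up to a factor $O(\sqrt{\ln n})$. On large networks the minimax regret is $n\min\{T^{2/3},T/\sqrt Q\}$. At long horizons, every sublinear query budget forces regret $\Omega(n^{3/2}\sqrt T)$, whereas with $T$ queries the minimax rate is $n\sqrt T$.**

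***Index Terms*—influence maximization, decentralized learning, minimax regret, communication complexity**

## I. Introduction

In online influence maximization, a decision-maker repeatedly activates a seed node in an unknown network and gains the number of nodes that the resulting cascade reaches. Most algorithms need a central record of every cascade. Bayiz and Topcu [1] removed this need. In their algorithm each node counts its own activations, and the decision-maker learns only which node has the largest value. We call this operation a *query*.

Their main theorem bounds the regret of explore-then-commit (ETC) on symmetric networks by $O(n^2T^{2/3})$. Tuning its free parameter gives $O(n^{5/3}T^{2/3})$. This leaves open whether the exponent $2/3$ is a cost of decentralization, and whether symmetry is needed.

We show that the optimal regret is governed by the total number $Q$ of queries. Table I gives the rates. In it, $\kappa_n>0$ depends only on $n$.

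| Query budget, $1\le Q\le T$ | Minimax regret | Attained by |
|---|---|---|
| $Q\le\min\{T^{2/3},\,n/66\}$ | $nT^{2/3}$ | ETC |
| $T^{2/3}\le Q\le n/66$ | $nT/\sqrt Q$ | Algorithm 2 |
| $n^2\log_2^2T\le Q\le\kappa_nT$ | $n^{3/2}\sqrt T$ | Algorithm 1 |
| $Q=T$ | $n\sqrt T$ | Algorithm 2 |

TABLE I: Minimax regret on symmetric networks, up to a factor $O(\sqrt{\ln n})$.

In ETC and Algorithm 1 the nodes observe nothing but their own activations, as in [1]. Algorithm 1 also works on directed networks, an extension that [1] leaves for future work. Algorithm 2 additionally lets the nodes hear the answers to the queries, as they would if the maximum were computed by consensus. The lower bounds hold whether or not the answers are heard.

Section II reviews earlier work and Section III states the problem. Sections IV and V give the upper and lower bounds. Section VI lists what remains open.

## II. Related Work

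The independent cascade formulation of influence maximization is due to [2]. With a central observer, regret $\tilde O(\mathrm{poly}(n)\sqrt T)$ is known under edge-level feedback [3] and, with a condition on the probabilities, under node-level feedback [4]. For one seed and adversarial undirected edges, [5] proves an upper bound $O(n^{3/2}\sqrt T)$ and a lower bound $\Omega(n\sqrt T)$, in our normalization. The algorithm of [6] observes the influenced set and rewards only one-step influence. The algorithms of [7] use local observations on particular random graph families. None of these works limits communication between the nodes and the decision-maker. The closest work is [1], which gives no lower bound.

In distributed bandits where each agent sees its own reward, near-optimal regret needs an amount of communication independent of $T$ [8]. Our reward is a sum of correlated bits held by different nodes, and Theorem 6 shows that linear communication is then necessary. The rate $T/\sqrt Q$ also occurs in label-efficient prediction [9], where a query reveals the whole outcome.

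We use several known ideas. Algorithm 1 is a phased elimination scheme in the style of [10]. Algorithm 2 builds on exponential weights with side observations [11], geometric resampling [12], and aggregation by exponential clocks [13]. Its distinguishing feature is an exact identity that removes the need to normalize the weights. The proof of Theorem 5 is in the spirit of gap-majority lower bounds [14]. The proof of Theorem 6 combines the standard bandit change of measure with a communication inequality of Hadar, Liu, Polyanskiy and Shayevitz [15].

## III. Preliminaries and Problem Statement

### A. Network Model

A network has nodes $V=[n]$, $n\ge2$, and unknown influence probabilities $p_{ij}\in[0,1]$. In iteration $t$ a seed $s_t$ is activated. Each newly active node $i$ has one independent chance, with probability $p_{ij}$, to activate each inactive node $j$. The final active set is $\sigma_t(s_t)$, and $L_t(i)$ indicates whether it contains $i$. Each iteration uses fresh randomness. We write
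$$\mu_i=\mathbb E|\sigma_t(i)|,\qquad \Delta_i=\max_j\mu_j-\mu_i,\qquad \Lambda=1+\ln n .$$
The expected regret is $\mathbb E[R]=\sum_{t=1}^T\mathbb E[\Delta_{s_t}]\le nT$. The symbols $O$ and $\Omega$ hide absolute constants, and $O_n$ hides constants depending on $n$.

### B. Problem Formulation

In a *query*, each node computes a real value. The *answer* is the index of the largest value, with ties broken by index. A node's value may depend on its index, its own activations, the time, earlier answers, and private or shared random bits.

The decision-maker uses only the answers and random bits to decide when to query and what to seed. Several queries may be made between two iterations. Everyone knows $n$, $T$ and $Q$.

An algorithm is *silent* if its query times are fixed in advance and the nodes do not use the answers. Silent algorithms have the information pattern of [1], whose ETC algorithm needs one query.

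**Problem 1.** *Minimize the worst-case expected regret over algorithms that never make more than $Q$ queries.*

**Assumption 1.** *For all $i,j\in V$, $p_{ij}=p_{ji}$.*

Let $R^*(n,T,Q)$ be the minimax value of Problem 1 under Assumption 1. A cascade tests each pair of nodes at most once. Under Assumption 1 we may therefore open each undirected edge $ij$ independently with probability $p_{ij}$ and take $\sigma_t(s)$ to be the open cluster of $s$.

A designated node can send one bit with one query: it takes the value $\pm1$ while all other nodes take $0$.

## IV. Decentralized Influence Maximization

### A. One Query

ETC seeds $m$ uniformly random nodes and then commits to the node with the largest count $X_i=\sum_{t\le m}L_t(i)$. A standard maximal inequality sharpens the analysis of [1]. As there, let $c(n)$ be the expected fraction of nodes in the largest cluster.

**Proposition 1.** *Under Assumption 1, ETC satisfies*
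$$\mathbb E[R]\le c(n)(1-c(n))\,nm+nT\sqrt{2\ln n/m}.$$
*In particular, $R^*(n,T,1)\le 2nT^{2/3}\Lambda^{1/3}$.*

*Proof.* We have $\max_i\mu_i\le nc(n)$. Summing over clusters $A$ gives $\frac1n\sum_i\mu_i=\frac1n\mathbb E\sum_A|A|^2\ge nc(n)^2$. This bounds the exploration regret by the first term.

Let $i^*$ be optimal. By symmetry, $\mathbb EX_i=m\mu_i/n$. By Hoeffding's lemma, $Y_i=(X_i-X_{i^*})/m+\Delta_i/n$ is centered and sub-Gaussian with variance proxy $1/m$. The selected node $j$ satisfies $\Delta_j/n\le\max_iY_i$, and $\mathbb E\max_iY_i\le\sqrt{2\ln n/m}$.

For the last claim take $m=\lceil T^{2/3}\Lambda^{1/3}\rceil$ if $T\ge\Lambda$, and use $\mathbb E[R]\le nT$ otherwise. □

### B. Square-Root Regret without Symmetry

Algorithm 1 keeps the seed fixed over blocks of growing length, so that each node needs to report only a block total. Let $H$ be the least integer with $T\le n(2^{H+1}-1)$, and put $a_r=\sqrt{(\ln(2n)+H-r)/2^{r+1}}$.

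**Algorithm 1** Silent block elimination

Set $S_0=V$. For $r=0,\dots,H$, stopping at iteration $T$:

1. Run $n$ blocks of $2^r$ iterations. Each block uses a single seed from $S_r$, and each member of $S_r$ gets at least one block.
2. If $r<H$, each node sends its activation count after each block, using $r+1$ queries.
3. If $r<H$, the decision-maker computes, for each $i\in S_r$, the average active fraction $\hat x_i$ in the first block seeded at $i$ in this phase. It sets $S_{r+1}=\{i\in S_r:\hat x_i\ge\max_{j\in S_r}\hat x_j-2a_r\}$.

The nodes follow a fixed schedule and need to know neither the seeds nor $S_r$.

**Theorem 2.** *On every network, symmetric or not, Algorithm 1 makes at most $n^2\log_2^2T$ queries and has $\mathbb E[R]=O(n^{3/2}\sqrt{T\Lambda})$.*

*Proof.* If $T\le n$, there are no queries and $nT\le n^{3/2}\sqrt T$. Otherwise $T/2<n2^H<2T$, so $H\le\log_2T$. The number of queries is $n^2H(H+1)/2\le n^2H^2$.

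Put $x_i=\mu_i/n$ and $b_r=\max_{i\in S_r}x_i$. Let $z_r=(\max_{i\in S_r}|\hat x_i-x_i|-a_r)^+$. Hoeffding's inequality, applied given $S_r$, yields
$$\mathbb P(z_r>z)\le2n\exp\!\big(-2^{r+1}(a_r+z)^2\big)\le e^{r-H}\exp(-2^{r+1}z^2).$$
Integrating over $z\ge0$ gives $\mathbb Ez_r\le e^{r-H}2^{-r/2}$.

Every $i\in S_{r+1}$ has $x_i\ge b_r-4a_r-2z_r$. If a best member of $S_r$ is eliminated, the empirical leader survives and has mean at least $b_r-2z_r$. Thus $b_{r+1}\ge b_r-2z_r$ in all cases. Every seed in phase $r+1$ therefore has $\Delta_i/n\le4a_r+2\sum_{q\le r}z_q$. Consequently
$$\frac{\mathbb E[R]}n\le n+4n\sum_{r<H}\sqrt{2^{r+1}(\ln(2n)+H-r)}+2T\sum_{r<H}e^{r-H}2^{-r/2}.$$
The right side is $O(n2^{H/2}\sqrt\Lambda)=O(\sqrt{nT\Lambda})$. □

### C. Trading Queries for Regret

Under Assumption 1, every active node would have produced the same cascade as the seed. Algorithm 2 credits all of them with a common random amount $N_t$, which is large when they form a large set of small weight. Each node stores one integer $X_{t,i}$, initially $0$, and computes
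$$w_{t,i}=\frac{(1+\gamma)^{X_{t,i}}}{n},\qquad v_{t,i}=w_{t,i}+\frac\gamma n .$$

A *clock* of rate $v$ is a fresh exponential random variable with that rate. One query finds the owner of the earliest clock: a node whose earliest clock is $\tau$ takes the value $e^{-\tau}$, and nodes without clocks take $0$.

**Algorithm 2** Counting by clock races

Set $m=\lfloor Q/13\rfloor$ and $\gamma=\sqrt{2\Lambda/m}$. For $t=1,\dots,m$:

1. Each node $i$ draws a clock of rate $v_{t,i}$. The owner of the earliest clock is the seed $s_t$.
2. Toss a shared fair coin. Let $A_t=\sigma_t(s_t)$ on heads and $A_t=V$ on tails. Each node knows whether it is in $A_t$.
3. Each $i\in A_t$ draws a *continue* clock of rate $1/n$ and a *stop* clock of rate $v_{t,i}$. One query finds the owner of the earliest clock, who sends its type with a second query. Repeat until a stop clock wins. Let $N_t$ be the number of wins by continue clocks.
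4. Each node sets $X_{t+1,i}=X_{t,i}+N_t\mathbf 1\{i\in A_t\}-1$.

After iteration $m$, commit to a uniformly random entry of $(s_1,\dots,s_m)$. If the budget runs out earlier, seed arbitrarily from then on.

We first analyze the process with the budget ignored. Let $\mathbb E_t$ denote expectation given everything before iteration $t$, and define
$$W_t=\sum_iw_{t,i},\qquad Z_t=W_t+\gamma,\qquad y_i=\tfrac12(1+\mu_i/n)\in[\tfrac12,1].$$

**Lemma 3.** *Suppose Assumption 1 holds and $0<\gamma\le1$. Then*
$$(1+\gamma)\,\mathbb E_tW_{t+1}=W_t+\gamma\,\mathbb E_ty_{s_t},\tag{1}$$
$$\mathbb E_t[N_t\mathbf 1\{i\in A_t\}]=y_i/Z_t,\tag{2}$$
$$\mathbb E_t[N_t\mid\text{coin}]=1/Z_t,\qquad \mathbb E_tN_t^2\le3/(\gamma Z_t).\tag{3}$$

*Proof.* For $A\subseteq V$, put $u=|A|/n$, $w=\sum_{i\in A}w_{t,i}$ and $v=w+\gamma u$. Given $A_t=A$, we have $N_t=j$ with probability $\frac v{u+v}(\frac u{u+v})^j$. Since $u/v\le1/\gamma$, the conditional moments satisfy
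$$\mathbb EN_t=\frac uv,\qquad \mathbb EN_t^2=\frac uv+\frac{2u^2}{v^2}\le\frac{3u}{\gamma v},\qquad \mathbb E(1+\gamma)^{N_t}=\frac v{v-\gamma u}=\frac vw .$$
The conditional mean of $(1+\gamma)W_{t+1}$ is thus $W_t-w+v=W_t+\gamma u$. Since $\mathbb E_t[|A_t|/n\mid s_t]=y_{s_t}$, this proves (1).

Let $\Pi$ be the partition into clusters on heads, and $\{V\}$ on tails. It is independent of $s_t$ and of the past. Given $\Pi$ and the coin, a part $A$ equals $A_t$ with probability $v/Z_t$. It therefore contributes $u/Z_t$ to the mean of $N_t$, and at most $3u/(\gamma Z_t)$ to the second moment. Taking the part that contains $i$ and averaging gives (2). Summing over all parts gives (3). □

**Theorem 4.** *Under Assumption 1, for $1\le Q\le T$,*
$$R^*(n,T,Q)\le80\,nT\sqrt{\Lambda/Q}.$$
*Algorithm 2 attains this bound whenever it is below $nT$.*

*Proof.* If $m<2\Lambda$, then $Q<39\Lambda$ and the bound exceeds $nT$. So assume $m\ge2\Lambda$, that is, $\gamma\le1$.

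*Regret with the budget ignored.* Since $W_1=1$, (1) gives $\mathbb EW_t\le1$ for all $t$. By Jensen's inequality, $\ln(1+\gamma)\,\mathbb EX_{m+1,i}\le\ln n$. Let $y=\max_iy_i$. Applying (2) to an optimal node and using $\ln(1+\gamma)\ge\gamma/2$, we get
$$\sum_{t\le m}\mathbb E[y/Z_t]\le m+\frac{2\ln n}\gamma.\tag{4}$$
The inequality $Z_t\ge2y-y^2/Z_t$ now gives $\sum_{t\le m}\mathbb EZ_t\ge ym-2\ln n/\gamma$. Summing (1),
$$\sum_{t\le m}\mathbb Ey_{s_t}=\sum_{t\le m}\mathbb EW_t+\frac{1+\gamma}\gamma(\mathbb EW_{m+1}-1)\ge ym-\gamma m-\frac{2\Lambda}\gamma=(y-2\gamma)m.$$
Because $\Delta_i=2n(y-y_i)$, the first $m$ seeds have average expected gap at most $4n\gamma$. The committed seed has the same expected gap. The total regret is at most $4n\gamma T$.

*The budget.* The algorithm makes $3m+2\sum_tN_t$ queries. Let $N^{\rm h}$ and $N^{\rm t}$ be the sums of $N_t$ over heads and over tails. By (3), $N^{\rm h}-N^{\rm t}$ is a sum of martingale differences. By (4), $\sum_t\mathbb E[1/Z_t]\le4m$, so this sum has second moment at most $12m/\gamma$. Hence
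$$\mathbb P(N^{\rm h}-N^{\rm t}>m)\le12/(\gamma m).$$
Every node is credited on tails, so $W_{m+1}\ge(1+\gamma)^{N^{\rm t}-m}$. Markov's inequality gives
$$\mathbb P(N^{\rm t}>2m)\le(1+\gamma)^{-m}\le1/(\gamma m).$$
Outside these two events, $\sum_tN_t\le5m$ and at most $13m\le Q$ queries are made.

The budget therefore changes the run with probability at most $13/(\gamma m)\le7\gamma$. Thus $\mathbb E[R]\le11n\gamma T$, and $m\ge Q/26$ completes the proof. □

## V. Lower Bounds

Both theorems below use independent cascade networks that satisfy Assumption 1.

**Theorem 5.** *If $1\le Q\le n/66$, then $R^*(n,T,Q)=\Omega\big(n\min\{T^{2/3},T/\sqrt Q\}\big)$.*

The proof, in Appendix A, uses two stars. The better hub is determined by a sum of $64Q$ hidden signs. A query reduces the posterior variance of this sum by at most a constant on average, and learning the signs by seeding is costly.

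**Theorem 6.** *For every $n\ge8$ there is $\kappa_n>0$ such that $1\le Q\le\kappa_nT$ implies $R^*(n,T,Q)=\Omega(n^{3/2}\sqrt T)$. The constant in $\Omega$ does not depend on $n$.*

The proof, in Appendix B, first shows that an algorithm with few queries detects a small change in the network only through pairwise connection probabilities. These probabilities can be changed one at a time. A node can thus be made optimal in a way that is visible only when that node, or a clearly bad one, is seeded.

For completeness we record the usual two-point bound.

**Proposition 7.** *For $n\ge4$ and every $Q$, $R^*(n,T,Q)=\Omega(n\sqrt T)$.*

*Proof.* Form four groups of $g=\lfloor n/4\rfloor$ nodes, each connected by edges of probability one. Join the first two groups by an edge of probability $\frac12+\theta\varepsilon$ and the last two by an edge of probability $\frac12-\theta\varepsilon$. Here $\theta$ is a uniform sign and $\varepsilon=1/(8\sqrt T)$.

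The two laws of all edge states have divergence at most $36\varepsilon^2T=9/16$. By Pinsker's inequality their total variation distance is below $0.54$. Each seed therefore misses the better pair of groups with probability at least $0.23$, at a cost of at least $2g\varepsilon$. □

**Corollary 8.** *For $n\ge8$, in each row of Table I, $R^*(n,T,Q)$ is at least an absolute constant times the stated rate and at most $O(\sqrt{\ln n})$ times that rate. The first and third rows also hold for the class of silent algorithms.*

*Proof.* The upper bounds are Proposition 1 and Theorems 2 and 4. The lower bounds are Theorems 5 and 6 and Proposition 7. □

## VI. Conclusion and Future Work

Local observations suffice for $\sqrt T$ regret, even on directed networks. The exponent $2/3$ of [1] is nevertheless optimal on large networks unless more than order $T^{2/3}$ queries are allowed. At long horizons, symmetry saves a further factor of about $\sqrt n$, but only with linearly many queries.

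We have not determined the rate for budgets outside Table I, and our $\kappa_n$ is very small and not explicit. It is also open whether a silent algorithm can match Theorem 4.

## Appendix A: Proof of Theorem 5

In both appendices, a node's *key* in a query is the pair of its value and its index. Keys are totally ordered so that the largest one wins.

**The networks.** Set
$$\ell=64Q,\quad g=\Big\lfloor\frac{n-2}\ell\Big\rfloor,\quad \varepsilon=\min\Big\{T^{-1/3},\frac1{32\sqrt Q}\Big\},\quad \delta=\varepsilon\sqrt\ell .$$
Then $\delta\le1/4$ and $g\ell\ge n/4$.

Take two hubs $a,b$ and $\ell$ groups of $g$ nodes, each group connected by edges of probability one. All other nodes are isolated. Let $\theta_1,\dots,\theta_\ell$ be independent uniform signs. Group $j\le\ell/2$ has one edge to $a$, with probability $p_j=\frac12+\delta\theta_j$. Group $j>\ell/2$ has one edge to $b$, with probability $p_j=\frac12-\delta\theta_j$. With $D=\sum_j\theta_j$, we have $\mu_a-\mu_b=g\delta D$.

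A hub's influence exceeds that of a node in one of its groups $j$ by
$$(1-p_j)\Big(1-g+g\sum_{j'}p_{j'}\Big)\ge\frac{g(\ell-10)}{32}\ge\frac n{256},$$
where $j'$ ranges over the hub's other groups. Isolated nodes have gap at least $g\ell/8$. So if $T_0$ counts the iterations with a non-hub seed,
$$\mathbb E[R]\ge n\,\mathbb E[T_0]/256.\tag{5}$$
We bound the regret averaged over $\theta$. We may therefore fix all random bits of the algorithm.

**The posterior.** Let $\xi_{t,j}$ be the state of the edge between group $j$ and its hub in iteration $t$. Let $\omega_j=(\theta_j,\xi_{1,j},\dots,\xi_{T,j})$. Define a *history* that records the winning key of every query, and records $\xi_{t,j}$ whenever $s_t$ is in group $j$.

The history determines the seeds and the activations of hubs and isolated nodes. Together with $\omega_j$, it determines the activations and keys in group $j$.

We show inductively that the $\omega_j$ are independent given the history. At the same time we bound the increments of the martingales $\hat\theta_j=\mathbb E[\theta_j\mid\text{history}]$. Probabilities in the next two cases are conditional on the history so far.

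*A seed in group $j$.* Recording $\xi_{t,j}$ constrains only $\omega_j$, so independence persists and only $\hat\theta_j$ changes. The earlier history involves only earlier edge states, so given $\theta_j$ the new state is Bernoulli with parameter $p_j$. The expected squared increment is
$$\frac{\operatorname{Cov}(\theta_j,\xi_{t,j})^2}{\operatorname{Var}(\xi_{t,j})}=\frac{\delta^2(1-\hat\theta_j^2)^2}{1/4-\delta^2\hat\theta_j^2}\le4\delta^2 .$$

*A query.* Let $Y_j$ be the largest key in group $j$, let $F_j(y)=\mathbb P(Y_j\le y)$, and let $Y$ be the winning key. Observing $Y=y$ imposes $Y_J=y$ on the group $J$ that owns $y$, if there is one. It imposes $Y_j\le y$ on every other group. This is a product event, so independence persists.

The squared increment of $\hat\theta_J$ is at most $4$. Every other group is conditioned on an event of probability $F_j(y)$. Its squared increment is at most $4(1-F_j(y))^2\le-4\ln F_j(y)$.

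Let $F(y)=\mathbb P(Y\le y)\le\prod_jF_j(y)$. The squared increments sum to at most $4-4\ln F(Y)$. Since $\mathbb P(F(Y)\le z)\le z$ for all $z\in[0,1]$, this sum has mean at most $8$.

**The regret.** Let $\hat D=\sum_j\hat\theta_j$ at the end of the run. Conditional independence gives $\ell-\mathbb E\hat D^2=\mathbb E\sum_j(1-\hat\theta_j^2)$. Orthogonality of martingale increments then yields
$$\mathbb E\hat D^2=\sum_j\mathbb E\hat\theta_j^2\le8Q+4\delta^2\,\mathbb E[T_0].\tag{6}$$

If $\mathbb E[T_0]>1/(32\varepsilon^2)$, then (5) gives $\mathbb E[R]\ge2^{-13}n\varepsilon^{-2}\ge2^{-13}nT\varepsilon$.

Otherwise (6) gives $\mathbb E\hat D^2\le\ell/4$. Let $\zeta_t=-1$ if $s_t$ is $b$ or lies in one of its groups, and let $\zeta_t=1$ otherwise. Then $\Delta_{s_t}\ge\frac{g\delta}2(|D|-\zeta_tD)$. The history determines $\zeta_t$, so $\mathbb E[\zeta_tD]=\mathbb E[\zeta_t\hat D]\le\sqrt\ell/2$. By Hölder's inequality,
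$$\mathbb E|D|\ge(\mathbb ED^2)^{3/2}(\mathbb ED^4)^{-1/2}\ge\sqrt{\ell/3}.$$
Therefore
$$\mathbb E[R]\ge\frac{Tg\ell\varepsilon}2\Big(\frac1{\sqrt3}-\frac12\Big)\ge\frac{nT\varepsilon}{104}.$$
In both cases the regret is $\Omega(nT\varepsilon)$, as claimed. □

## Appendix B: Proof of Theorem 6

Let $d=\lfloor n/8\rfloor$ and $K=n-d\ge7$. Our networks have a complete *core* on the nodes $0,1,\dots,K$. The other $d-1$ nodes are joined only to node $0$, with probability one. They copy its activation, and seeding one of them counts as seeding $0$.

The base network has $p_{ij}=1/2$ for $1\le i<j\le K$ and $p_{0i}=1/(4K)$. For core probabilities $p$, let $M_{ij}(p)$ be the probability that $i$ and $j$ are connected.

**Lemma 9.** *The map $p\mapsto(M_{ij}(p))_{i<j}$ has an invertible Jacobian wherever all $p_{ij}\in(0,1)$.*

*Proof.* The function $M_{ij}$ is affine in $p_{uv}$. Its slope is the probability that the state of $uv$ decides whether $i$ and $j$ are connected. Hence $G_{ij,uv}=(1-p_{uv})\,\partial M_{ij}/\partial p_{uv}$ is the probability that $i$ and $j$ lie in different clusters and $uv$ has one end in each. For a vector $z\ne0$ indexed by unordered pairs,
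$$z^\top Gz=\mathbb E\sum_{\{A,B\}}\Big(\sum_{i\in A,\,j\in B}z_{ij}\Big)^2\ge\mathbb P(\text{all core edges closed})\,\|z\|^2>0,$$
where the outer sum is over pairs of distinct clusters of the core. □

An *environment* is a family $P=(P^s)_{s=0}^K$, where $P^s$ is a law on $\{0,1\}^K$ for the activations of the other core nodes when $s$ is seeded. An algorithm can be run in any environment, whether or not it comes from a network. The base environment $P_0$ has full support for every seed.

We use the following result [15, Eq. (10), from Theorems 4 and 5].

> Suppose Alice and Bob hold strings $\mathbf X$ and $\mathbf Y$ whose coordinates are i.i.d. pairs of uniform signs with correlation $\rho$. The transcript $\Pi$ of any interactive protocol satisfies $\mathrm{KL}(P^\rho_{\mathbf X\Pi}\|P^0_{\mathbf X\Pi})\le\rho^2I(\Pi;\mathbf X,\mathbf Y)$.

By Pinsker's inequality, the transcript of a $b$-bit protocol has laws under $\rho$ and under $0$ that are within total variation distance $|\rho|\sqrt b$. By conditioning, this also holds jointly with any shared randomness.

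**Lemma 10.** *There is $\lambda_n>0$ with the following property. Let $P'$ and $P''$ be environments within $\eta$ of $P_0$ in every entry. Suppose that, for each seed, they have the same one-dimensional marginals. If $Q\ge1$ and $\eta^2Q\le\lambda_n$, then for any algorithm with $Q$ queries, the laws of the seed sequence under $P'$ and $P''$ are within total variation distance $1/8$.*

*Proof.* We write the difference between the environments as a sum of correlations between two nodes, and treat one correlation at a time.

*Decomposition.* A *square* $F\subset\{0,1\}^K$ is obtained by fixing all but two coordinates. Let $\chi_F$ be $1$ at the points of $F$ where the two free coordinates agree, $-1$ where they differ, and $0$ off $F$.

A function orthogonal to every $\chi_F$ has vanishing mixed second differences, so it is affine. By hypothesis, $P''^s-P'^s$ is orthogonal to all affine functions. It is therefore a linear combination of the $\chi_F$, and by finite dimension the coefficients can be taken to be $O_n(\eta)$.

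Put $U_{F,\rho}=(\mathbf 1_F+\rho\chi_F)/4$. Under this law the two free coordinates are uniform with correlation $\rho$. Since $P_0$ has full support, there is $\alpha>0$, depending only on $n$, such that for small $\lambda_n$,
$$P'^s=B^s+\alpha\sum_FU_{F,0},\qquad P''^s=B^s+\alpha\sum_FU_{F,\rho_{s,F}}.$$
Here $B^s\ge0$, and the correlations satisfy $|\rho_{s,F}|\le1$ and $\rho_{s,F}=O_n(\eta)$. We pass from $P'$ to $P''$ by changing one component $(s,F)$ at a time. The number $J$ of steps depends only on $n$.

*Simulating one step.* Alice acts for the nodes governed by one free coordinate of $F$, and Bob for those governed by the other. They hold $T$ pairs of signs with correlation either $0$ or $\rho=\rho_{s,F}$.

Shared randomness supplies the algorithm's random bits and selects the mixture component in each iteration. If component $(s,F)$ is selected in iteration $t$, its two free coordinates are read from the $t$-th pair. All other activations are drawn from shared randomness. Each player can thus compute their own keys, and both can compute the keys of all remaining nodes.

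To answer a query, they compare their largest keys $Y_A$ and $Y_B$, which are distinct. Let $z$ be a median of $Y_A$ under correlation $0$, given the transcript and the shared randomness. Each player uses two bits to report whether their key is below, equal to, or above $z$. This decides the comparison unless both keys are strictly on the same side, in which case they repeat with the updated median. The owner of the larger key then knows the answer to the query and sends it.

Under correlation $0$, the two inputs remain independent given any transcript and the shared randomness. Each stage therefore ends the comparison with probability at least $1/2$. The expected length of the whole protocol is at most $hQ$, where $h=8+\lceil\log_2n\rceil$.

Abort the protocol after $b=16JhQ$ bits. Under correlation $0$ this happens with probability at most $1/(16J)$. If there is no abort, the transcript and the shared randomness determine all seeds. For any event $E$ about the seeds,
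$$\mathbb P_\rho(E)\ge\mathbb P_\rho(E,\text{ no abort})\ge\mathbb P_0(E)-\frac1{16J}-|\rho|\sqrt b .$$
Summing over the $J$ steps bounds the distance by $1/16+O_n(\eta\sqrt Q)$. This is at most $1/8$ for small $\lambda_n$. □

*Proof of Theorem 6.* Set $\varepsilon=\frac1{40}\sqrt{K/T}$. Since $1\le Q\le\kappa_nT$, decreasing $\kappa_n$ lets us assume that $T$ is as large as needed in terms of $n$.

**The base network.** Nodes $1,\dots,K$ have equal influence, at least $K/2$. Also $M_{0i}\le1/4$, so $\mu_0\le d+K/4$ and $\Delta_0\ge K/4-d\ge3n/32$.

Let $T_i$ count the iterations seeded at $i$, and let $\mathbb E_0$ denote expectation in the base network. We may assume that the base regret is at most $n^{3/2}\sqrt T$, since otherwise we are done. Then $\mathbb E_0T_0\le11\sqrt{nT}$. Choose $k\ge1$ with $\mathbb E_0T_k\le T/K$.

**The alternative network.** By Lemma 9 and the inverse function theorem, we can change the core probabilities by $O_n(\varepsilon)$ so that $M_{0k}$ increases by $\varepsilon$ and every other $M_{ij}$ is unchanged. Call the resulting environment $P_1$.

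This change raises $\mu_k$ by $d\varepsilon$ and $\mu_0$ by $\varepsilon$, and leaves the other core influences unchanged. Every seed other than $k$ now has gap at least $d\varepsilon$.

**An intermediate environment.** We construct $\tilde P$ with the same marginals as $P_1$. Put $\tilde P^0=P_1^0$, and put $\tilde P^s=P_0^s$ for $s\notin\{0,k\}$.

For the seed $k$, identify an outcome with its set of active core nodes. Let $\pi(S)$ be the probability that $S$ is the cluster of $k$ in the base core with node $0$ deleted. Let $\nu(S)$ be the probability law proportional to $|S|\pi(S)$. The mean cluster size under $\pi$ is at least $K/2$, so $\nu(S)\le2|S|\pi(S)/K$.

Obtain $\tilde P^k$ from $P_0^k$ by moving mass $\varepsilon\nu(S)$ from each $S$ to $S\cup\{0\}$. This raises the marginal of node $0$ by $\varepsilon$ and preserves the others.

All core edges at $0$ are closed with probability at least $3/4$. With probability at least $3|S|/(16K)$, exactly one of them is open and it ends in $S$. Hence
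$$\min\{P_0^k(S),\,P_0^k(S\cup\{0\})\}\ge\frac{3|S|\pi(S)}{16K}\ge\frac3{32}\nu(S).$$
For $\varepsilon\le3/64$, it follows that $\tilde P^k$ is a probability law with $\tilde P^k\ge P_0^k/2$. Bounding the divergence by the $\chi^2$-divergence gives
$$\mathrm{KL}(P_0^k\|\tilde P^k)\le2\sum_x\frac{(\tilde P^k(x)-P_0^k(x))^2}{P_0^k(x)}\le43\varepsilon^2 .$$
Full support likewise gives $\mathrm{KL}(P_0^0\|\tilde P^0)=O_n(\varepsilon^2)$.

**Conclusion.** By the chain rule, the divergence between complete runs under $P_0$ and $\tilde P$ is at most
$$43\varepsilon^2\,\mathbb E_0T_k+O_n(\varepsilon^2)\,\mathbb E_0T_0\le\frac{43}{1600}+O_n(T^{-1/2})\le\frac1{32}.$$
Their total variation distance is therefore at most $1/8$.

Both $\tilde P$ and $P_1$ are within $\eta=O_n(T^{-1/2})$ of $P_0$, and $\eta^2Q=O_n(\kappa_n)$. For small $\kappa_n$, Lemma 10 shows that their seed sequences are within distance $1/8$. Thus, in the alternative network,
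$$\mathbb E_1T_k\le T\Big(\frac1K+\frac18+\frac18\Big)\le\frac T2 .$$
The regret there is at least $d\varepsilon T/2=d\sqrt{KT}/80=\Omega(n^{3/2}\sqrt T)$. □
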